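# Approximating Every Fixed First-Order Resistance Formula in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resistance diameter of a graph is a maximum over two nodes. The smallest resistance diameter reachable with $k$ new edges is a minimum, over $2k$ further nodes, of such a maximum. We show that every fixed formula of this shape can be approximated in nearly linear time. Take any $q$ nested minima and maxima over nodes, applied to a 1-Lipschitz function of the numbers $e^{-r(x_i,x_j)/\rho}$, where $r$ is effective resistance and $\rho$ is a prescribed scale. On every connected graph with $n$ nodes and $m$ edges, with polynomially bounded weights and scale, our randomized algorithm finds the value within $\epsilon$ in time $f(q,\epsilon)\,m\log^{O(1)}n$. No sparsity or expansion is assumed, and the analogous tasks for shortest-path and Euclidean distances are W[1]-hard. As a consequence, we obtain a $(1+\epsilon)$-approximation for minimizing the resistance diameter of an unweighted graph with exactly $k$ new edges, in time $f(k,\epsilon)\,m\log^{O(1)}n$. The function $f$ is computable but enormous, so the results are theoretical.

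## KEYWORDS

Resistance distance, Resistance diameter, Algorithmic meta-theorem, Approximation scheme, Gaussian free field, Laplacian solver

## 1 INTRODUCTION

Effective resistance measures how well two nodes are connected by all the paths between them. Many questions about a network are nested optimizations over this metric. The resistance diameter is $\max_u\max_v r(u,v)$, the radius is $\min_u\max_v r(u,v)$, and $k$-center is $\min_{c_1,\dots,c_k}\max_v\min_i r(v,c_i)$. Edge addition has the same form, because the resistances of the augmented graph are functions of the old resistances among a few nodes. Any one resistance can be estimated quickly after nearly linear preprocessing [18]. The difficulty is that a question with $q$ variables ranges over $n^q$ tuples.

Lu et al. [12] study two such questions. They estimate the resistance diameter in time $\widetilde O((m+nl)/\epsilon^2)$, where $l\le n$ is the size of an approximate convex hull. They also give fast heuristics, without guarantees, for minimizing it with $k$ new edges. Their estimator treats the nodes as arbitrary Euclidean points. That viewpoint cannot handle nested questions in general, since for arbitrary points these encode $k$-clique even with a constant gap.

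We show that resistance metrics are far more tractable. Our results are randomized and assume polynomially bounded weights.

- **A meta-theorem for all graphs (Theorem 4.7).** Every resistance formula with $q$ variables, at any polynomially bounded scale, can be evaluated within additive error $\epsilon$ in time $f(q,\epsilon)\widetilde O(m)$. The exponent of the hidden logarithm is an absolute constant. The algorithm also finds near-optimal choices of the variables.

- **Relative error (Corollary 4.8).** Every fixed expression built from resistances by sums, minima and maxima, including minima and maxima over nodes, has a $(1\pm\epsilon)$-approximation in nearly linear time for fixed $\epsilon$. This covers the diameter, the radius, all eccentricities, and $k$-center and $k$-dispersion for fixed $k$.

- **An approximation scheme for edge addition (Theorem 5.3).** On unweighted graphs, the minimization problem of [12] has a $(1+\epsilon)$-approximation that uses exactly $k$ edges and runs in time $f(k,\epsilon)\widetilde O(m)$.

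All three rest on one fact. Whatever nodes have been chosen so far, the next one can be taken from a list whose length does not depend on the graph, and the list can be retrieved in polylogarithmic time.

## 2 RELATED WORK

The closest work on edge addition is that of Yalamanchili and Bhaskara [20]. In polynomial time they add $(2+\epsilon)k$ edges and reach resistance diameter $O(\epsilon^{-2})\,\mathrm{OPT}+2$, and they also remove the additive term at a constant ratio. Their algorithm is efficient for all $k$. Ours is for small $k$, but it respects the budget, has ratio $1+\epsilon$, and is nearly linear in $m$. Spectral rounding [11] addresses the opposite regime of budgets larger than $n$. Parameterized approximation schemes for clustering are known in metrics of bounded algorithmic scatter dimension [1]. We know of no earlier published one for general resistance metrics.

First-order properties of graphs can be decided in linear time on classes of bounded expansion [8] and in almost linear time on nowhere dense classes [10]. The problem is also fixed-parameter tractable on structurally nowhere dense classes [6]. These theorems restrict the graph. Ours allows any graph but reads it approximately, through its resistances. From this literature we take the plan of restricting quantifiers to representatives of types, and the interval-halving argument for locality. The game distance below is the usual back-and-forth distance of continuous logic [3]. Our pivot tree is the Erdős–Rado type tree, as used for stable graphs in [16].

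Ding, Lee and Peres [5] exploited tree-like properties of the Gaussian free field and sampled it with Laplacian solvers. The percolation we use is Lupu's [13]. Exact laws for resistances and capacities of the field's level sets on metric graphs are due to Lupu and Werner [14] and to Drewitz, Prévost and Rodriguez [7]. Inequality (9) below is a discrete, one-sided counterpart of those laws, which we prove directly.

## 3 PRELIMINARIES

### 3.1 Graphs and Conventions

Let $\mathcal G=(V,E,w)$ be a connected undirected graph with $n$ nodes, $m$ edges and Laplacian $L$. Edge weights are conductances. A positive number is *polynomially bounded* if it lies between $n^{-O(1)}$ and $n^{O(1)}$, and we assume this of all weights. We write $\mathcal E(\psi)=\psi^\top L\psi$, and $\|b\|^2=b^\top L^\dagger b$ for vectors $b$ with zero sum.

The resistance distance $r(u,v)=\|e_u-e_v\|^2$ is a metric. The largest resistance within a set $S$ is $\operatorname{diam}S$, and $R(\mathcal G)=\operatorname{diam}V$. For zero-sum vectors,
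$$b^\top L^\dagger b'=-\tfrac12\sum_{u,v}b_ub'_v\,r(u,v).\tag{1}$$

We use the real RAM model with Gaussian and exponential random variables. "With high probability" means $1-n^{-c}$ for any desired constant $c$. The notation $\widetilde O$ hides a fixed power of $\log n$. A star, as in $O_*$ and $\widetilde O_*$, also hides a computable function of the formula size and of the accuracy and length parameters. That function never depends on the graph.

### 3.2 Green Functions and Resistance Estimates

For nonempty $S\subseteq V$, let $g_S$ be the inverse of $L$ restricted to $V\setminus S$, extended by zeros. Then $r(u,S)=g_S(u,u)$ is the resistance between $u$ and the shorted set $S$. Let $\pi_u$ be the distribution of the first node of $S$ visited by the random walk from $u$. For a single node $o$,
$$g_o(u,v)=(e_u-e_o)^\top L^\dagger(e_v-e_o)=\tfrac12\big(r(o,u)+r(o,v)-r(u,v)\big).$$
The triangle inequality gives
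$$0\le r(o,v)-g_o(u,v)\le r(u,v).\tag{2}$$

**LEMMA 3.1.** *The following hold for all nonempty $S$ and all nodes.*

*(a) $g_S$ is symmetric, nonnegative and nonincreasing in $S$. Moreover $r(u,v)\ge g_S(u,u)+g_S(v,v)-2g_S(u,v)$, and*
$$g_S(u,z)\ge \frac{g_S(u,v)\,g_S(v,z)}{1+g_S(u,v)+r(u,v)}.$$

*(b) With $r_S=r+2g_S$, we have $r_S(u,v)-r_S(u,v')=\sum_{s\in S}\pi_u(s)\,(r(s,v)-r(s,v'))$.*

*(c) Every distribution $\nu$ on $S$ satisfies $\|e_u-\nu\|^2\ge r(u,S)$. Also $r(u,s)\le r(u,S)+\operatorname{diam}S$ for $s\in S$, and $\operatorname{diam}S\le4\max_{s\in S}(r(u,s)-r(u,S))$.*

*(d) $r(o,S)\ge\min_{s\in S}g_o(x,s)$.*

*(e) If $S_j=\{y_1,\dots,y_j\}$ and $\operatorname{diam}S_h\le\Delta$, then $\sum_{j=2}^h g_{S_{j-1}}(v,y_j)^2\le\Delta^2$.*

We use two standard algorithms.

**LEMMA 3.2.** [18, 19] *Let $\zeta\in(0,1/2]$. With high probability, one can compute $L^\dagger b$ with relative error $\zeta$ in the norm $\sqrt{\mathcal E(\cdot)}$ in time $\widetilde O(m\log(1/\zeta))$. In time $\widetilde O(m\,\mathrm{poly}(1/\zeta))$, one can map the nodes to $\mathbb R^d$, with $d=O(\zeta^{-2}\log n)$, so that all squared distances equal $(1\pm\zeta)r(u,v)$.*

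## 4 ALGORITHM FOR EVALUATING RESISTANCE FORMULAS

This section builds the algorithm from a sequence of lemmas. Proofs are in the appendix.

### 4.1 Problem Statement and Game Distance

**PROBLEM 1.** *(Resistance Formula Evaluation) We are given $\mathcal G$, a polynomially bounded scale $\rho$, nonempty sets $U_1,\dots,U_q\subseteq V$, and operators $\mathsf Q_i\in\{\min,\max\}$. We are also given a function $\Psi:[0,1]^{q\times q}\to\mathbb R$ that is 1-Lipschitz in the entrywise maximum norm. For $0\le j\le q$, let*
$$F(x_1,\dots,x_j)=\mathop{\mathsf Q_{j+1}}_{x_{j+1}\in U_{j+1}}\cdots\mathop{\mathsf Q_q}_{x_q\in U_q}\Psi\Big(\big(e^{-r(x_a,x_b)/\rho}\big)_{a,b\le q}\Big).$$
*Approximate $F$ on a given, possibly empty, tuple.*

Multiplying all weights by $\rho$, we assume $\rho=1$ through Theorem 4.7, and we put $A(u,v)=e^{-r(u,v)}$. The *color* of a node $v$ is $\{i:v\in U_i\}$. Tuples are concatenated by juxtaposition.

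**DEFINITION 4.1.** *For tuples $a,b$ of equal length, let $d_0(a,b)=1$ if some $a_i$ and $b_i$ differ in color. Otherwise let $d_0(a,b)=\max_{i,j}|A(a_i,a_j)-A(b_i,b_j)|$. Let $d_{t+1}(a,b)$ be the Hausdorff distance, under $d_t$, between $\{au:u\in V\}$ and $\{bv:v\in V\}$.*

Thus $d_t(a,b)\le\epsilon$ means that, for $t$ rounds, any node appended to either tuple can be answered by a node appended to the other, ending with $d_0\le\epsilon$.

**LEMMA 4.2.** *Each $d_t$ is a pseudometric, and $d_t\le d_{t+1}$. Permuting or deleting the same coordinates of both tuples does not increase $d_t$. For every $\gamma>0$, the set $V^\ell$ splits into $O_*(1)$ classes of $d_t$-diameter at most $\gamma$.*

So a tuple has only boundedly many essentially different extensions. This is true in any metric space. Our task is to find those extensions without scanning $V$.

### 4.2 Exchanging Two Nodes

For a nonempty tuple $S$, identified with its set of nodes, define
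$$c_S(u,v)=A(u,v)\big(1-e^{-2g_S(u,v)}\big)\le\min\{A(u,v),\,2g_S(u,v)\},$$
and let $c_\emptyset=A$. This is the part of $A(u,v)$ that is due to connections avoiding $S$. Two nodes that look alike from $S$ can be exchanged if $S$ nearly separates them from each other and from the nodes already chosen.

**LEMMA 4.3.** *For all $t\ge0$ and $\epsilon\in(0,1)$ there is a computable $\delta=\delta(t,\epsilon)\in(0,\epsilon^2/256]$ with the following property. Let $S$ and $x$ be tuples, possibly empty, with $\operatorname{diam}S\le\Delta$. Suppose that $d_t(Sy,Sy')\le\delta e^{-\Delta}$, and that $c_S(y,y')$ and all $c_S(x_i,y)$ and $c_S(x_i,y')$ are at most $\delta$. Then $d_t(xy,xy')\le\epsilon$.*

It is essential that $\delta$ does not depend on $S$ or $\Delta$.

### 4.3 Substitutes Based on Pivot Trees

Fix $t$. Call $y_1,\dots,y_h$ a *$\gamma$-chain for $y$* if
$$d_t(y_1\cdots y_{j-1}y,\;y_1\cdots y_{j-1}y_j)\le\gamma\qquad\text{for all }j\le h.$$
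Repetitions are allowed. By Lemma 4.2, a subsequence of a $\gamma$-chain is a $\gamma$-chain.

---
**Algorithm 1:** PIVOTS$(Y,S)$

**Input:** a node set $Y$; a tuple $S$, initially empty; parameters $h,\gamma$; estimates $\tilde d_t=d_t\pm\gamma/4$

1. If $S$ has length $h$, return $\emptyset$. Otherwise set $P\leftarrow\emptyset$.
2. For each $y\in Y$: if some $p\in P$ has $\tilde d_t(Sy,Sp)\le3\gamma/4$, add $y$ to $Y_p$ for one such $p$. Otherwise add $y$ to $P$ and set $Y_y\leftarrow\{y\}$.
3. Return $P\cup\bigcup_{p\in P}\text{PIVOTS}(Y_p,Sp)$.
---

In one call, the tuples $Sp$ with $p\in P$ are more than $\gamma/2$ apart, so $|P|=O_*(1)$ by Lemma 4.2. Hence PIVOTS$(Y)$ uses $O_*(|Y|)$ estimates and returns $O_*(1)$ nodes of $Y$. The output contains a $\gamma$-chain of length $h$ for every $y\in Y$.

**LEMMA 4.4.** *Let $\delta=\delta(t,\epsilon)$, $\Lambda_0=\ln(1/\delta)$ and $\eta=\delta/8$. For all $\ell$ and $\Lambda\ge\Lambda_0$ there are computable $h_0$ and $\gamma_0\in(0,\delta]$ such that the following holds whenever $h\ge h_0$ and $\gamma\le\gamma_0$.*

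*Let $Y$ contain $y$ and a $\gamma$-chain $y_1,\dots,y_h$ for $y$. Let $x$ be a tuple of length at most $\ell$, and call $x_i$ near if $r(x_i,y)<\Lambda_0$. Assume one of the following.*

*(A) No $x_i$ is near.*

*(B) For some node $o$, the function $r(o,\cdot)$ varies by at most $\gamma$ on $Y$, we have $r(o,Y)\ge r(o,y)-\Lambda$, and every near $x_i$ satisfies $g_o(x_i,y)\le r(o,Y)+\eta$.*

*Then some $j$ satisfies $d_t(xy,xy_j)\le\epsilon$, and also $r(x_i,y_j)\le r(x_i,y)+\epsilon$ for every near $x_i$.*

For intuition, let $\mathcal G$ be a tree rooted at $o$. Then $g_o(x_i,y)$ is the depth of the last common ancestor of $x_i$ and $y$. The last condition in (B) holds if $Y$ lies in a subtree that the path from $o$ to $x_i$ barely enters. The lemma says that, in any graph, $x$ then cannot distinguish $y$ from a suitable pivot.

### 4.4 Cover Based on the Gaussian Free Field

We need sets that play the role of subtrees. Clusters of the Gaussian free field provide them, and each sample of the field costs one Laplacian solve.

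**LEMMA 4.5.** *Let $\Lambda\ge1$ and $\eta\in(0,1)$. Suppose $V$ is partitioned into parts of diameter at most $\sigma_0$, where $\sigma_0\ge1$, and each part $Z$ has a root $o_Z\in Z$. In time $\widetilde O_*(m\sqrt{\sigma_0})$ one can compute subsets of the parts, called cells, with each node in $\widetilde O_*(\sqrt{\sigma_0})$ cells. With high probability, any $x,y$ in the same part $Z$ with $r(x,y)\le\Lambda$ lie in a common cell $X$ with*
$$r(o_Z,X)\ge g_{o_Z}(x,y)-\eta.$$

### 4.5 Fast Algorithm Based on Candidate Sets

We run PIVOTS inside every cell and give each node the pivots of its cells. A second pass of PIVOTS shrinks these lists to bounded size. The distances $d_t$ needed for this are computed from the lists for smaller $t$.

**LEMMA 4.6.** *For all $t,\ell$ and $\epsilon\in(0,1)$, preprocessing in time $\widetilde O_*(m)$ gives a data structure with query time $\widetilde O_*(1)$. With high probability it supports both of the following on all tuples of length at most $\ell$.*

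*(a) Given $a$ and $b$, it estimates $d_t(a,b)$ within $\epsilon$.*

*(b) Given $x$, it returns a set $\mathrm{Cand}_t(x)$ of $O_*(1)$ nodes. For every $y\in V$, some $y^*\in\mathrm{Cand}_t(x)$ has $d_t(xy,xy^*)\le\epsilon$.*

---
**Algorithm 2:** FASTRF$(x_1,\dots,x_j)$

**Preprocessing:** the structures of Lemma 4.6 for all $t<q$, with $\ell=q$ and accuracy $\epsilon'=\epsilon/(2q+2)$

1. If $j=q$, estimate every $A(x_a,x_b)$ within $\epsilon'$ and return $\Psi$ of the estimates.
2. For each $y\in U_{j+1}\cap\mathrm{Cand}_{q-j-1}(x)$, compute FASTRF$(xy)$.
3. Return the $\mathsf Q_{j+1}$ of these values, together with a node attaining it.
---

**THEOREM 4.7.** *There is a computable $f$ such that the following holds for every connected graph with polynomially bounded weights and scale, and every $\epsilon\in(0,1)$. The preprocessing of FASTRF takes time $f(q,\epsilon)\widetilde O(m)$. With high probability, simultaneously for all $\Psi$, all operators $\mathsf Q_i$ and all $x\in V^j$, FASTRF$(x)$ returns $F(x)\pm\epsilon$. If $j<q$, it also returns $y\in U_{j+1}$ with $|F(xy)-F(x)|\le\epsilon$. A call takes time $f(q,\epsilon)\widetilde O(1)$, plus at most $f(q,\epsilon)$ evaluations of $\Psi$.*

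**COROLLARY 4.8.** *In Problem 1, replace $\Psi$ by a function $\Phi$ of the resistances $r(x_a,x_b)$ themselves. With preprocessing time $\widetilde O_*(m)$, and with time $\widetilde O_*(1)$ and $\widetilde O_*(1)$ evaluations of $\Phi$ per query, the following hold with high probability.*

*(a) If $\Phi$ is $O_*(1)$-Lipschitz, the guarantees of Theorem 4.7 hold with error $\epsilon R(\mathcal G)$.*

*(b) If $\Phi$ is a fixed expression formed from the resistances by $\min$, $\max$ and $+$, then $F$ can be computed within a factor $1\pm\epsilon$.*

Appendix I shows that the corollary is W[1]-hard for shortest-path and squared Euclidean distances. It also explains why $f$ should not be expected to be small.

## 5 MINIMIZING RESISTANCE DIAMETER WITH EXACTLY $k$ EDGES

### 5.1 Problem Statement and Reduction to a Formula

In this section $\mathcal G$ is simple and unweighted. We write $\mathcal G(P)$ for $\mathcal G$ with the unit edges $P$ added.

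**PROBLEM 2.** [12] *Given $k\ge1$, at most the number of non-edges of $\mathcal G$, choose a set $P$ of $k$ non-edges that minimizes $R(\mathcal G(P))$. Call the minimum $\mathrm{OPT}$.*

The first lemma turns additive error into relative error. The second expresses the objective through the old resistances.

**LEMMA 5.1.** $\mathrm{OPT}\ge R(\mathcal G)/(16(2k+1)^2)$.

**LEMMA 5.2.** *Add unit edges $a_1b_1,\dots,a_kb_k$, with parallel edges allowed. The new resistance between $u$ and $v$ is*
$$\Phi_k=\min_{z\in[-1,1]^k}\Big\{\sum_iz_i^2+\Big\|e_u-e_v-\sum_iz_i(e_{a_i}-e_{b_i})\Big\|^2\Big\}.$$
*Expanded by (1), this is a $2(k+1)^2$-Lipschitz function of the old resistances among the $2k+2$ nodes. It can be evaluated in time depending only on $k$.*

### 5.2 Fast Approximation Scheme

The chosen pairs must be distinct non-edges, and a resistance formula cannot express this. However, duplicating an edge of small resistance has little effect, and the edges of large resistance form a sparse graph. We avoid the latter with random labels, in the manner of color coding and random separation [2, 4].

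---
**Algorithm 3:** MINDIARF$(\mathcal G,k,\epsilon)$

1. Set $\epsilon'=\epsilon/3$ and $D=\lceil6k/\epsilon'\rceil$. Using Lemma 3.2 with $\zeta=1/2$, let $H$ consist of the edges with estimated resistance at least $\epsilon'/(2k)$. Orient $H$ with out-degrees at most $D$.
2. Repeat $(2k+1)^{2k(D+1)}\cdot\Theta(\log n)$ times:
   - Give each node an independent uniform label in $\{0,1,\dots,2k\}$.
   - For every choice of $k$ distinct two-element subsets $\{\alpha_i,\beta_i\}$ of $\{1,\dots,2k\}$:
     - Let $U_i$ be the set of nodes labeled $\alpha_i$ with no out-neighbor labeled $\beta_i$. Define $U_i'$ symmetrically. Skip this choice if any of these sets is empty.
     - Apply Corollary 4.8(a) to $\min_{a_i\in U_i,\,b_i\in U'_i}\max_{u,v}\Phi_k$, with accuracy $\epsilon'/(32(k+1)(2k+1)^2)$. Choose the $2k$ endpoints one at a time, and record them with their estimated value.
3. Take the record of smallest value. Replace its pairs that belong to $E$ by arbitrary unused non-edges, and return the result.
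---

**THEOREM 5.3.** *For every connected simple unweighted graph and every $\epsilon\in(0,1)$, MINDIARF runs in time $f(k,\epsilon)\widetilde O(m)$ for a computable $f$. With high probability it returns a set $P$ of exactly $k$ non-edges with $R(\mathcal G(P))\le(1+\epsilon)\,\mathrm{OPT}$.*

## 6 CONCLUSION

Estimating the resistance diameter and minimizing it with a few new edges are two instances of one phenomenon. On graphs with polynomially bounded weights, every fixed resistance formula can be approximated in nearly linear time. The constants in our proof grow like a tower in the number of variables, so we report no experiments. We leave open whether Problem 2 admits a factor $f(k,\epsilon)=2^{\mathrm{poly}(k/\epsilon)}$.

## A PROOFS OF LEMMAS 3.1 AND 4.2

**Proof of Lemma 3.1.** We use two standard facts [15, Ch. 2]. First, $g_S(u,v)$ is the expected number of visits to $v$ before the walk from $u$ reaches $S$, divided by the weighted degree of $v$. Second, $Lg_S(\cdot,u)=e_u-\pi_u$.

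(a) The first fact gives nonnegativity and monotonicity. Shorting $S$ gives the first inequality, by Rayleigh's principle. The second inequality is trivial for $v\in S$. Otherwise let $p$ be the probability that the walk from $u$ visits $v$ before $S$. The strong Markov property gives $g_S(u,v)=p\,g_S(v,v)$ and $g_S(u,z)\ge p\,g_S(v,z)$. By symmetry $g_S(u,v)\le g_S(u,u)$, so the first inequality yields $g_S(v,v)\le g_S(u,v)+r(u,v)$. This is the required lower bound on $p$.

(b) Apply (1) to $g_S(u,v)-g_S(u,v')=(e_v-e_{v'})^\top L^\dagger(e_u-\pi_u)$.

(c) The vector $L^\dagger(e_u-\pi_u)$ is constant on $S$. Hence $\|e_u-\nu\|^2=r(u,S)+\|\pi_u-\nu\|^2$. Take $\nu=e_s$. Convexity gives $\|\pi_u-e_s\|^2\le\operatorname{diam}S$. The triangle inequality for $\|\cdot\|$, through $\pi_u$, gives the last claim.

(d) We have $\sum_s\pi_o(s)g_o(x,s)=(e_o-e_x)^\top L^\dagger(e_o-\pi_o)=g_S(o,o)-g_S(x,o)\le r(o,S)$.

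(e) Terms with $y_j\in S_{j-1}$ vanish. For the others, block inversion gives
$$r(v,S_{j-1})-r(v,S_j)=\frac{g_{S_{j-1}}(v,y_j)^2}{g_{S_{j-1}}(y_j,y_j)}\ge\frac{g_{S_{j-1}}(v,y_j)^2}{\Delta}.$$
The left sides sum to $r(v,y_1)-r(v,S_h)$, which is at most $\Delta$ by (c). □

**Proof of Lemma 4.2.** The pseudometric, permutation and deletion properties hold for $d_0$ and pass to Hausdorff distances. Deleting the last coordinate shows $d_t\le d_{t+1}$. For $t=0$, classify tuples by their colors and rounded values of $A$. For $t+1$, classify $a$ by which of the $d_t$-classes of $V^{\ell+1}$ meet $\{au:u\in V\}$. □

## B PROOF OF LEMMA 4.3

**Proof.** Write $c=c_S$ and $p=A-c$. Thus $p=e^{-r_S}$ if $S$ is nonempty, and $p=0$ otherwise. We first show
$$c(u,z)\ge\tfrac12\,c(u,v)^2\,c(v,z),\tag{3}$$
$$|p(u,v)-p(u,v')|\le e^{\Delta}\max_{s\in S}|A(s,v)-A(s,v')|.\tag{4}$$
For empty $S$, (3) follows from the triangle inequality and (4) is trivial. Let $S$ be nonempty.

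For (3), put $a=g_S(u,v)$ and $\kappa=a/(1+a+r(u,v))$. Lemma 3.1(a) and concavity give $1-e^{-2g_S(u,z)}\ge\kappa(1-e^{-2g_S(v,z)})$. Hence $c(u,z)\ge A(u,v)\,\kappa\,c(v,z)$. Now $A(u,v)\ge c(u,v)$, and
$$\kappa\ge e^{-r(u,v)}\frac a{1+a}\ge e^{-r(u,v)}\,\frac{1-e^{-2a}}2=\frac{c(u,v)}2.$$

For (4), assume $p(u,v)\ge p(u,v')$, and let $s\in S$ minimize $A(s,v')/A(s,v)$. By Lemma 3.1(b), $p(u,v')/p(u,v)$ is a weighted geometric mean of these ratios. Therefore
$$p(u,v)-p(u,v')\le\frac{p(u,v)}{A(s,v)}\,|A(s,v)-A(s,v')|.$$
Lemma 3.1(a,c) gives $r_S(u,v)\ge r(v,S)\ge r(v,s)-\Delta$, so the fraction is at most $e^\Delta$.

*The strategy.* Put $\theta_0=1$, $\theta_{i+1}=\epsilon\theta_i^2/16$, $N=2^t$ and $\delta=\theta_N^2$. Say that $u$ is *$i$-attached* to $y$ if $u=y$ or $c(u,y)\ge\theta_i/2$, and likewise for $y'$. By (3), this implies
$$c(y,v)\ge\tfrac18\theta_i^2\,c(u,v)\quad\text{for all }v.\tag{5}$$

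We play $t$ rounds on the left tuple $xyy'$ and the right tuple $xy'y$. Every position is *fixed*, of *kind 1*, or of *kind 2*. With $j$ rounds left, we maintain an index $i\le N-2^j$ and three invariants.

1. A fixed position holds the same node $z$ on both sides, and $c(z,y),c(z,y')\le\theta_{i+2^j}$.
2. At a position of kind 1, the left node is $i$-attached to $y$ and the right node to $y'$. For kind 2, the roles of $y$ and $y'$ are reversed.
3. If $a$ and $a'$ list the left and right nodes of one kind, then $d_j(Sa,Sa')\le\delta e^{-\Delta}$.

Initially $i=0$, the positions of $x$ are fixed, and the last two positions have kinds 1 and 2. By invariant 3 and (4), the value of $p$ on any two positions differs between the sides by at most $2\delta$. On two positions of the same kind, $A$ differs by at most $\delta$, and so $c$ differs by at most $3\delta$.

Suppose a node $z$ is appended on the left. The other side is symmetric. Let $i'=i+2^{j-1}$.

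- If $c(z,y),c(z,y')\le\theta_{i'}$, answer with $z$, declare the position fixed, and keep $i$.
- If $c(z,y)>\theta_{i'}$, give the position kind 1 and choose an answer $z'$ that preserves invariant 3. Then $c(z',y')\ge\theta_{i'}-3\delta\ge\theta_{i'}/2$. Replace $i$ by $i'$.
- Otherwise $c(z,y')>\theta_{i'}$, and we do the same with kind 2.

The invariants persist, because $\theta_i$ decreases in $i$ and $d_{j-1}\le d_j$.

*The outcome.* After $t$ rounds, all colors agree. On two fixed positions, or two of the same kind, $A$ differs by at most $\delta$. On a fixed and a non-fixed position, (5) gives $c\le8\theta_{i+1}/\theta_i^2=\epsilon/2$ on both sides. On positions of different kinds, two uses of (5) give $c\le64\,c(y,y')/\theta_i^4\le64\theta_{i+1}^2/\theta_i^4\le\epsilon/2$. In these last two cases, $A=c+p$ differs by at most $\epsilon/2+2\delta\le\epsilon$. Thus $d_t(xyy',xy'y)\le\epsilon$, and we delete the last coordinate. □

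## C PROOF OF LEMMA 4.4

**Proof.** Set
$$\Delta=4\Lambda+4,\qquad\xi=\eta^2/\Delta,\qquad\gamma_0=\tfrac12\xi e^{-\Delta},\qquad h_0=\lceil10(\ell+1)\Delta^2/\xi^2\rceil.$$
We use the elementary fact that
$$|e^{-a}-e^{-b}|\le\gamma\le\tfrac12e^{-M}\ \text{ and }\ \min(a,b)\le M\quad\Longrightarrow\quad|a-b|\le2\gamma e^M.\tag{6}$$
For $i<j$, the chain property therefore gives
$$|r(y_i,y)-r(y_i,y_j)|\le\xi\quad\text{whenever either term is at most }\Delta.\tag{7}$$
After passing to a subsequence we renumber it, and we write $S_j=y_1\cdots y_j$.

*Claim.* The lemma holds if, for some subsequence:

- the subsequence together with $y$ has diameter at most $\Delta$;
- some nonempty prefix $T$ has $g_T(x_i,y)\le\delta/2$ for all near $x_i$; and
- more than $4(\ell+1)\Delta^2/\delta^2$ terms follow $T$.

To see this, apply Lemma 3.1(e) to $v=y$ and to each $v=x_i$. Some $y_j$ after $T$ has $g_S(v,y_j)\le\delta/2$ for all these $v$, where $S=S_{j-1}$. So $c_S(v,y_j)\le\delta$. Also $c_S(x_i,y)\le\delta$. For near $x_i$ this holds because $g_S\le g_T$, and for the others because $A(x_i,y)\le\delta$. Lemma 4.3 now gives $d_t(xy,xy_j)\le\epsilon$. For near $x_i$, Lemma 3.1(b) and (7) give
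$$r(x_i,y_j)\le r_S(x_i,y_j)\le r_S(x_i,y)+\xi\le r(x_i,y)+\delta+\xi\le r(x_i,y)+\epsilon.$$
This proves the claim.

*Case (A).* Suppose $r(y_i,y)\le2\Lambda_0+1$ for some $i\le\ell+1$. By (7), $y$ and all later terms lie within $2\Lambda_0+2$ of $y_i$. The claim applies to the subsequence starting at $y_i$, with $T$ its first term.

Otherwise, (7) shows that $y_1,\dots,y_{\ell+1}$ are pairwise more than $2\Lambda_0$ apart. Each $x_i$ is at distance less than $\Lambda_0$ from at most one of them. So some $y_j$ is at distance at least $\Lambda_0$ from $y$ and from every $x_i$. Apply Lemma 4.3 with empty $S$.

*Case (B).* Let $\tau=r(o,Y)$. On $Y$ we have $r(o,\cdot)\le\tau+\Lambda+\gamma$, so $\operatorname{diam}Y\le\Delta$ by Lemma 3.1(c). By (7), $|g_o(y_i,y_j)-g_o(y_i,y)|\le\xi$ for $i<j$.

Call $i$ *bad* if $g_o(y_i,y)<\tau-2\eta$. Suppose there are $J\ge1$ bad indices. Lemma 3.1(c), applied to the average of their unit vectors, gives
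$$\tau\le\frac1{J^2}\sum_{i,j\text{ bad}}g_o(y_i,y_j)\le\frac{\tau+\Delta}J+\Big(1-\frac1J\Big)(\tau-\eta).$$
Thus $J\le1+\Delta/\eta$. Discard the bad indices.

By Lemma 3.1(e), some $j$ with $2\le j\le1+\lceil\Delta^2/\xi^2\rceil$ has $g_T(o,y_j)\le\xi$, where $T=S_{j-1}$. Lemma 3.1(b), with $(u,v,v')=(o,y,y_j)$, gives $2g_T(o,y)-2g_T(o,y_j)\le\xi+\gamma$. Hence $g_T(o,y)\le2\xi$.

Let $x_i$ be near, and put $a=g_T(x_i,y)$ and $b=g_T(x_i,o)$. Apply Lemma 3.1(b) with $(u,v,v')=(x_i,y,o)$, and use $r(z,y)-r(z,o)=r(o,y)-2g_o(z,y)$. This gives
$$a-b=g_o(x_i,y)-\sum_{s\in T}\pi_{x_i}(s)\,g_o(s,y)\le(\tau+\eta)-(\tau-2\eta)=3\eta.$$
On the other hand, $a\le r(y,T)\le\Delta$, so Lemma 3.1(a) gives
$$2\xi\ge g_T(y,o)\ge\frac{ab}{1+a+\Lambda_0}\ge\frac{ab}{2\Delta}.$$
Thus $ab\le4\eta^2$. If $a>4\eta$, then $b>\eta$, a contradiction. So $a\le4\eta=\delta/2$, and the claim applies. In both cases the choice of $h_0$ leaves enough terms after $T$. □

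## D PROOF OF LEMMA 4.5

**Proof.** *Construction.* Each part is itself a cell. The other cells come from independent trials. A trial samples
$$\varphi=L^\dagger\sum_{uv\in E}\sqrt{w_{uv}}\,N_{uv}(e_u-e_v)$$
with independent standard Gaussians $N_{uv}$, and it samples independent exponential variables $\omega_{uv}$ of mean 1. For a function $\psi$, call $uv$ *open* if $2w_{uv}\psi_u\psi_v>\omega_{uv}$. *Clusters* are the components of the open edges. For each part $Z$, take $\psi=\varphi-\varphi_{o_Z}$, and output the nonempty intersections of $Z$ with the clusters on which $\psi>0$.

All parts are handled together. An edge is open with positive endpoints for $\varphi-s$ exactly when $s$ is below the smaller root of $2w_{uv}(\varphi_u-s)(\varphi_v-s)=\omega_{uv}$. We insert the edges into a union-find structure in decreasing order of this threshold, and read off the cells of $Z$ at $s=\varphi_{o_Z}$. A trial takes time $\widetilde O(m)$ and puts each node in at most one cell.

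By Lemma 3.2, the quantities $2w_{uv}(\psi_u)_+(\psi_v)_+$ can be computed to any inverse polynomial accuracy. Each $\omega_{uv}$ has density at most 1. So, with high probability, solver error changes no comparison for any edge or root. We may therefore analyze the exact field.

Fix $x,y\in Z$ with $r(x,y)\le\Lambda$. Put $o=o_Z$, $\tau=g_o(x,y)$ and $\sigma=r(o,y)$. If $\tau\le\eta$, the cell $Z$ works. Otherwise $x,y\ne o$. Put $a=\tau-\eta>0$ and $D=\sigma-a$. By (2), $\eta\le D\le\Lambda+1$.

Let $\mathcal C$ be the cluster of $y$. Call the outcome *good* if $\psi_y>0$, $x\in\mathcal C$ and $r(o,\mathcal C)\ge a$. In that case $\mathcal C\cap Z$ is the required cell. We will show that a trial is good with probability $\Omega_*(\sigma^{-1/2})$. Then $O_*(\sqrt{\sigma_0}\log n)$ trials serve all pairs.

*Comparing levels.* For $\lambda\ge0$, let $\mathbb P_\lambda$ be the law of $\psi=\varphi-\varphi_o-\lambda$ and its open edges. A trial has law $\mathbb P_0$. Under $\mathbb P_\lambda$, the field has density proportional to $e^{-\mathcal E(\psi)/2}$ on $\{\psi_o=-\lambda\}$, and the normalizing constant does not depend on $\lambda$. Its mean is $-\lambda$ and its covariance is $g_o$. For each edge,
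$$e^{-w_{uv}(\psi_u-\psi_v)^2/2}\;\mathbb P(uv\text{ is closed}\mid\psi)=e^{-w_{uv}(|\psi_u|+|\psi_v|)^2/2}.\tag{8}$$

Let $z>0$, and let $B$ contain $y$ but not $o$. Write $p_\lambda(B,z)$ for the density of $\{\mathcal C=B,\ \psi_y=z\}$ under $\mathbb P_\lambda$. We claim that
$$p_\lambda(B,z)\,\exp\!\Big(\frac{\lambda^2}{2r(o,B)}\Big)\quad\text{is nonincreasing in }\lambda\ge0.\tag{9}$$
Fix $\psi$ on $B$. The event $\mathcal C=B$ requires that the open edges inside $B$ connect it and that all edges leaving $B$ are closed. By (8), the factor of the density that involves nodes outside $B$ is
$$\exp\Big(-\tfrac12\mathcal E(\psi\mathbf 1_{V\setminus B})-\sum_{u\in B,\,v\notin B}w_{uv}|\psi_u||\psi_v|\Big).$$
By Dirichlet's principle, the quadratic form $\mathcal E(\psi\mathbf 1_{V\setminus B})-\psi_o^2/r(o,B)$ is nonnegative, hence convex. So the displayed factor, multiplied by $e^{\psi_o^2/(2r(o,B))}$, is an even log-concave function of $(\psi_v)_{v\notin B}$.

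Marginals of log-concave functions are log-concave [17]. Integrating out all these variables except $\psi_o$ therefore leaves an even log-concave function of $\psi_o$. Such a function is nonincreasing in $|\psi_o|$. Integrating over $\psi$ on $B\setminus\{y\}$ proves (9).

*A favorable level.* Let $T_0=6\sqrt{\Lambda+1}/\eta$. For $T\in[T_0,T_0+1]$ put
$$\lambda=T(a+\eta/2),\qquad z=T(D-\eta/2),\qquad\text{so that}\quad z+\lambda=T\sigma.$$
Condition $\mathbb P_\lambda$ on $\psi_y=z$. We bound the two ways of failing.

First, $\psi_x$ has conditional mean $T\tau-\lambda=T\eta/2$ and variance at most $r(x,y)\le\Lambda$. By Chebyshev's inequality, $\psi_x\le0$ with probability at most $1/9$. If $x\notin\mathcal C$ and $\psi_x>0$, the cluster of $x$ contains neither $y$ nor $o$. Negating $\psi$ on this cluster is injective, keeps $\psi_y$, and preserves the joint density by (8). Hence $x\notin\mathcal C$ with probability at most $2/9$.

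Second, let $n_\sigma$ be the $N(0,\sigma)$ density, and let
$$\Gamma(s)=\frac{(z+s)^2}{2\sigma}-\frac{s^2}{2a}.$$
This concave quadratic is maximized at $\lambda_0=za/D>0$, and $\lambda-\lambda_0=T\eta\sigma/(2D)>0$. Apply (9) between $\lambda_0$ and $\lambda$, and sum over the sets $B$ with $r(o,B)<a$. The conditional probability of $r(o,\mathcal C)<a$ is at most
$$e^{-(\lambda^2-\lambda_0^2)/(2a)}\,\frac{n_\sigma(z+\lambda_0)}{n_\sigma(z+\lambda)}=e^{\Gamma(\lambda)-\Gamma(\lambda_0)}=\exp\Big(-\frac{D(\lambda-\lambda_0)^2}{2\sigma a}\Big)\le e^{-T^2\eta^2/(8D)}\le e^{-4}.$$
So, under $\mathbb P_\lambda$, good outcomes with $\psi_y=z$ have density at least $\frac12n_\sigma(z+\lambda)$.

*Returning to level zero.* Since $y\in B$, we have $r(o,B)\le\sigma$. By (9), the same outcomes have density under $\mathbb P_0$ at least
$$\tfrac12e^{\lambda^2/(2\sigma)}n_\sigma(z+\lambda)\ge(8\pi\sigma)^{-1/2}e^{-z(z+\lambda)/\sigma}\ge(8\pi\sigma)^{-1/2}e^{-(T_0+1)^2(\Lambda+1)}.$$
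As $T$ varies, $z$ covers an interval of length $D-\eta/2\ge\eta/2$. Integrating gives the bound $\Omega_*(\sigma^{-1/2})$. □

## E PROOF OF LEMMA 4.6

**Proof.** We use induction on $t$, proving each statement for all $\ell\ge1$ and all $\epsilon$. The construction uses $O_*(1)$ auxiliary structures, each correct on all queries with high probability. Adaptive queries therefore cause no difficulty.

*Part (a).* For $t=0$, use Lemma 3.2. A relative error $\zeta\le1/2$ in $r$ changes $e^{-r}$ by at most $\zeta$.

For $t>0$, use (b) for $t-1$ with accuracy $\epsilon/4$, and (a) for $t-1$ with length $\ell+1$ and accuracy $\epsilon/2$. Return the estimated Hausdorff distance between $\{au:u\in\mathrm{Cand}_{t-1}(a)\}$ and $\{bv:v\in\mathrm{Cand}_{t-1}(b)\}$. The error is at most $\epsilon$. A query makes only $O_*(1)$ queries at level $t-1$, so the power of $\log n$ does not grow.

*Part (b): parameters.* Let $\Lambda_2,\eta_2$ be the constants $\Lambda_0,\eta$ of Lemma 4.4 for accuracy $\epsilon/2$. Let $\Lambda_1,\eta_1$ be those for accuracy $\epsilon_1=\eta_2e^{-\Lambda_2}/4$. Then $\Lambda_1\ge\Lambda_2+1$. Choose $h$ and $\gamma\le\epsilon_1$ valid for both applications, with $\Lambda=\Lambda_1+1$. PIVOTS uses these parameters and the estimates from (a) at level $t$.

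*Partitions.* Embed the nodes in dimension $d=O(\log n)$ by Lemma 3.2 with $\zeta=1/2$. Partition them by a randomly shifted grid of side $4\ell d\sqrt{3\Lambda_1}$. The parts have resistance diameter $O_*(\log^3n)$.

Call a node *padded* if it is farther than $\sqrt{3\Lambda_1}$ from every grid hyperplane. The part of a padded node contains all nodes within resistance $2\Lambda_1$ of it. A node is padded with probability at least $1-1/(2\ell)$. We draw $O(\ell\log n)$ grids. With high probability, every tuple of length at most $\ell$ is entirely padded in one of them.

Lemma 3.2 with $1/\zeta=O_*(\log^3n)$ gives all resistances inside parts within additive error $\gamma/4$. Rounding these estimates lets us perform the splittings below.

*Lists.* For each grid, choose a root $o$ in each part, and apply Lemma 4.5 with $\Lambda_1$ and $\eta_1$. Then proceed as follows.

1. Split each cell into *slices* on which $r(o,\cdot)$ varies by at most $\gamma$. Run PIVOTS on each slice.
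2. For each node $v$, collect the pivots of all slices of all cells containing $v$. Keep those whose estimated resistance to $v$ is at most $\Lambda_1+1$. There are $\widetilde O_*(1)$ of them.
3. Split the kept nodes into *groups* on which both $r(v,\cdot)$ and $r(o,\cdot)$ vary by at most $\gamma$. Both functions range over intervals of length $O(\Lambda_1)$, so $O_*(1)$ groups suffice. Let $W(v)$ be the union of the outputs of PIVOTS on the groups.

This takes time $\widetilde O_*(m)$, and $|W(v)|=O_*(1)$. We also compute PIVOTS$(V)$. Given $x$, we find a grid in which all $x_i$ are padded. Using that grid's lists, we return
$$\mathrm{Cand}_t(x)=\text{PIVOTS}(V)\cup\bigcup_iW(x_i).$$

*Correctness.* Fix $y$, and let $\mathcal N=\{x_i:r(x_i,y)<\Lambda_1\}$. If $\mathcal N$ is empty, Lemma 4.4(A) finds $y^*$ in PIVOTS$(V)$.

Otherwise, $\mathcal N\cup\{y\}$ lies in one part, with root $o$. Let $v\in\mathcal N$ maximize $g_o(v,y)$, and call this maximum $\tau$. Take the cell that Lemma 4.5 provides for $v$ and $y$, and let $Y$ be its slice containing $y$. By monotonicity and (2),
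$$r(o,Y)\ge\tau-\eta_1\ge r(o,y)-\Lambda.$$
Lemma 4.4(B) gives a pivot $z\in Y$ with $d_t(xy,xz)\le\epsilon_1$ and $r(v,z)\le r(v,y)+\epsilon_1$. So $z$ is kept for $v$ in step 2. Since $|r(o,z)-r(o,y)|\le\gamma$, we also have $g_o(v,z)\ge\tau-\epsilon_1$.

Let $Y'$ be the group of $z$ in step 3. By Lemma 3.1(d), $r(o,Y')\ge g_o(v,z)-\gamma$. This is at least $\tau-2\epsilon_1$, and by (2) it is also at least $r(o,z)-\Lambda$.

Suppose $r(x_i,z)<\Lambda_2$. By (6), $|r(x_i,y)-r(x_i,z)|\le\eta_2/2$. Hence $x_i\in\mathcal N$, and
$$g_o(x_i,z)\le\tau+\gamma/2+\eta_2/4\le r(o,Y')+\tfrac52\epsilon_1+\eta_2/4\le r(o,Y')+\eta_2.$$
Lemma 4.4(B) now applies to $z$ and $Y'$. It gives $y^*\in W(v)$ with $d_t(xz,xy^*)\le\epsilon/2$. Therefore $d_t(xy,xy^*)\le\epsilon$. □

## F PROOFS OF THEOREM 4.7 AND COROLLARY 4.8

**Proof of Theorem 4.7.** For tuples of length $j$ with $d_{q-j}(a,b)<1$, we claim $|F(a)-F(b)|\le d_{q-j}(a,b)$. For $j=q$ this is the Lipschitz condition. For smaller $j$ it follows by downward induction. Each $u\in U_{j+1}$ appended to one tuple has an answer of the same color, which therefore also lies in $U_{j+1}$.

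Consequently, the set searched in step 2 of FASTRF is nonempty, and restricting $x_{j+1}$ to it changes the optimum by at most $\epsilon'$. Step 1 adds error $\epsilon'$. Every returned value thus has error at most $(q+1)\epsilon'=\epsilon/2$. The returned node $y$ has the same estimate as $x$, so $|F(xy)-F(x)|\le\epsilon$. The recursion tree has $O_*(1)$ vertices, and the preprocessing uses neither $\Psi$ nor the operators. □

**Proof of Corollary 4.8.** The truncated resistance
$$\min(r,\rho)=-\rho\ln\max(e^{-r/\rho},1/e)$$
is an $e\rho$-Lipschitz function of $e^{-r/\rho}$.

(a) Estimate the resistances from one node with $\zeta=1/2$, and let $\rho$ be four times the largest estimate. Then $R(\mathcal G)\le\rho\le6R(\mathcal G)$, so truncation changes nothing. Divide $\Phi$ by its Lipschitz constant and by $e\rho$, and apply the theorem.

(b) By induction on the expression, truncating all resistances at $\rho$ does not change $\min(\Phi,\rho)$. Truncation also commutes with the operators $\mathsf Q_i$. So the theorem estimates $\min(F,\rho)/\rho$ within $\epsilon/6$.

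Do this for $O_*(\log n)$ consecutive powers of two. The smallest lies below every positive resistance, and the largest exceeds three times every value of $\Phi$. Take the smallest $\rho$ whose estimate is at most $1/2$. Then $F\le2\rho/3$, so $F$ is not truncated. If $\rho$ is the smallest scale, then $F=0$. Otherwise the estimate at $\rho/2$ exceeds $1/2$, so $F\ge\rho/6$. The error $\epsilon\rho/6$ is then at most $\epsilon F$. □

## G PROOFS OF LEMMAS 5.1 AND 5.2

**Proof of Lemma 5.1.** Write $R=R(\mathcal G)=r(u,v)$. Let $\psi$ be the potential of the unit current from $u$ to $v$, with $\psi_v=0$. It takes values in $[0,R]$, has energy $R$, and changes by at most 1 along each edge. Let $\mathcal E'$ be the energy in an optimally augmented graph. By Dirichlet's principle, $\mathrm{OPT}\ge(\chi_a-\chi_b)^2/\mathcal E'(\chi)$ for every nonconstant $\chi$ and all nodes $a,b$.

If $R\le2(2k+1)$, take $\chi=\psi$. This gives $\mathrm{OPT}\ge R^2/(R+kR^2)\ge R/(2k+1)^2$.

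Otherwise let $s=R/(2k+1)>2$. Some open interval $I\subseteq[0,R]$ of length $s$ contains no potential of an endpoint of a new edge. Let $\chi_z$ be the distance from $\psi_z$ to $\mathbb R\setminus I$. Then $\mathcal E'(\chi)\le R$ and $\chi_v=0$. Any $u$–$v$ path in $\mathcal G$ contains a node with $\chi\ge(s-1)/2\ge s/4$. Hence $\mathrm{OPT}\ge s^2/(16R)$. □

**Proof of Lemma 5.2.** The formula is Thomson's principle, with $z_i$ the current on the $i$th new edge. A unit electrical flow carries at most 1 on every edge, so restricting $z$ to the box loses nothing. The vector inside the norm has coefficients of total absolute value at most $2k+2$, and (1) gives the Lipschitz bound. A quadratic can be minimized over the box by examining its $3^k$ faces. □

## H PROOF OF THEOREM 5.3

**Proof.** Every edge of $H$ has resistance at least $\epsilon'/(3k)$, and every edge of $E\setminus H$ has resistance at most $\epsilon'/k$. The resistance of an edge is its probability of belonging to a uniform spanning tree [15, Ch. 4]. So the resistances of the edges inside a node set $B$ sum to at most $|B|$. Every subgraph of $H$ therefore has a node of degree at most $D$. Removing such nodes repeatedly gives the orientation in step 1.

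For any $a_i\in U_i$ and $b_i\in U_i'$, the labels make the pairs $a_ib_i$ distinct, with distinct endpoints. The out-neighbor conditions keep these pairs outside $H$.

Number the endpoints of an optimal solution $v_1,\dots,v_s$, with $s\le2k$. With probability at least $(2k+1)^{-2k(D+1)}$, each $v_j$ receives label $j$, and all their other out-neighbors receive label 0. With high probability this happens in some repetition. For the matching label pairs, the optimal solution is feasible, because its pairs are non-edges. The value of that formula is thus at most $\mathrm{OPT}$.

By Lemma 5.1, each choice of an endpoint and each estimate has error at most $\epsilon'\,\mathrm{OPT}/(2k+2)$. There are $2k$ choices, and comparing two records involves two estimates. So the selected record, with parallel edges allowed, has resistance diameter at most $(1+\epsilon')\,\mathrm{OPT}$.

Each pair $ab$ removed in step 3 lies in $E\setminus H$. It therefore satisfies
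$$(e_a-e_b)(e_a-e_b)^\top\preceq r(a,b)\,L\preceq(\epsilon'/k)\,L.$$
Removing all such pairs multiplies resistances by at most $1+\epsilon'$. Their replacements cannot increase any resistance, and they are found by scanning $O(m+k)$ node pairs. Finally $(1+\epsilon')^2\le1+\epsilon$. The algorithm evaluates $O_*(\log n)$ formulas, which gives the running time. □

## I HARDNESS OF STRONGER STATEMENTS

The first two reductions start from multicolored clique, which is W[1]-hard. Its input is a graph $K$ on $n$ nodes with disjoint node sets $U_1,\dots,U_k$. It asks for a clique with one node in each set. We may assume that every two of the sets are joined by an edge.

**Other metrics.** Represent each node $v$ by the point $e_v$, and each edge $uv$ by $e_u+e_v$. The squared distance between a node and an edge is 1 if they are incident, and 3 otherwise. Minimize, over nodes $x_i\in U_i$ and edges $y_{ij}$ between $U_i$ and $U_j$, the largest distance from any $y_{ij}$ to $x_i$ or $x_j$. The value is 1 if there is a clique and 3 otherwise.

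The same distances arise as shortest paths after subdividing each edge of $K$ and joining one new node to all original nodes. So Corollary 4.8(b) for either distance would give a randomized fixed-parameter algorithm for clique.

**Dependence on $\epsilon$.** Join a new node $o$ to every node of $K$ with weight $M=4n^2$. The resistance diameter is at most $2/M$, and
$$g_o=(MI+L_K)^{-1}=\frac IM-\frac{L_K}{M^2}+\frac{L_K^2(MI+L_K)^{-1}}{M^2}.$$
The last term has spectral norm at most $n^2/M^3$. For $u\ne v$, the number $M^2g_o(u,v)$ is thus within $1/4$ of the indicator that $uv$ is an edge of $K$. Evaluating $\max_{x_i\in U_i}\min_{i<j}g_o(x_i,x_j)$ by Corollary 4.8(a), with $\epsilon=1/(10M)$, decides the instance. A running time of $f(q)\,\mathrm{poly}(n/\epsilon)$ would therefore also give a randomized fixed-parameter algorithm for clique.

**Dependence on $q$.** On an unweighted tree with $\rho=1$, the value $A(u,v)$ is 1 for equal nodes, $1/e$ for adjacent nodes, and at most $1/e^2$ otherwise. Equality and adjacency are thus 5-Lipschitz functions of $A$. So Theorem 4.7, with $\epsilon=1/12$, decides any prenex first-order sentence on trees. That problem has no deterministic fixed-parameter algorithm with elementary parameter dependence unless $\mathrm{FPT}=\mathrm{AW}[*]$ [9].
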